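# Exact Incremental BPE in the Space of the Merge List

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact incremental tokenizer for byte-pair encoding (BPE) reports the last token of a text after each appended byte. Verma and Ying achieve $O(\log t)$ worst-case time per byte, where $t$ is the maximum token length. Their tables hold a search tree for every token and an automaton state for every token prefix, so a dictionary of $m$ tokens can compile to $\Theta(mt)$ words. We ask whether the time bound needs this expansion, and show that it does not. Tables of $O(m)$ words, the size of the merge list itself, support deterministic $O(\log t)$ worst-case updates with $O(t)$ words of working memory per text. One shared structure replaces the per-token trees, and a matcher that never spells out the tokens replaces the automaton. The table size is optimal among dictionaries with $t$ polynomial in $m$. The result also covers merge lists that cannot be normalized, which the earlier logarithmic bounds exclude.

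## 1 Introduction

A BPE dictionary is a short object. Each token is either a letter or the concatenation of two other tokens, so $m$ tokens are described by $O(m)$ words however long they are. The tables that make BPE incremental are much larger.

Jiang and Gong [13] maintain the last token of every prefix of a growing text in $O(\log^2t)$ time per byte, and Verma and Ying [17] reduce this to $O(\log t)$. An update has two parts. An Aho–Corasick automaton [1] first finds the longest token $\tau$ that ends the text. A search tree compiled for $\tau$ then selects the answer among the suffixes of $\tau$. Each part can occupy $\Theta(mt)$ words. Verma and Ying report about 200 to 1300 MiB of tables for real vocabularies, mostly for their dense automaton, and about 16 GB for their largest constructed one.

Can the $O(\log t)$ bound be reached with tables no larger than the merge list? There are two obstacles. The weights in Verma and Ying's search count suffixes of $\tau$, so each $\tau$ has its own balanced tree. Also, the usual substitute for an automaton compares fingerprints, and every fixed fingerprint function has collisions.

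We remove the first obstacle by covering the suffixes of $\tau$ with shared groups of geometrically growing size. Each group includes a small sample of the next, so the costs of searching them telescope. For the second, we choose fingerprints that are correct on all strings made of a few token substrings. A background process certifies that each part of the text has this form before its fingerprint is used. Our contributions are:

- one search structure of $O(m)$ words that serves every $\tau$ in $O(\log t)$ time (Section 3);
- a deterministic matcher with $O(m)$ words of tables and $O(\log t)$ worst-case time per byte, which completes the tokenizer (Section 4);
- proofs that the saving reaches a factor $\Theta(t)$ and that the new size is optimal (Section 5);
- an extension of the underlying validity test, and hence of the tokenizer, to arbitrary merge priorities (Appendix A).

**Related work.** Dalirrooyfard and Ye [8] use Jiang and Gong's structure, with $O(mt)$ space and preprocessing, in a pipeline that emits finished tokens. Our result shrinks that structure but not their buffer of delayed input. Nidhögg [16] gives a streaming tokenizer for arbitrary dictionaries, in time polynomial in their written-out size. For patterns given by a grammar of size $g$ and total length $N$, I et al. [12] represent the Aho–Corasick automaton in $O(g^2\log N)$ space. The streaming matcher of Clifford et al. [7] would use $O(m\log t)$ words here, but it is randomized and can err. We know of no earlier deterministic matcher with the bounds of Section 4.

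## 2 Background: exact incremental BPE

**BPE and the last token.** BPE starts from the letters of a text, such as bytes. It repeatedly merges the adjacent pair of least rank, taking the leftmost in case of a tie. A *token* is a string that BPE turns into one piece. For a token $v$ that is not a letter, $\operatorname{pre}(v)$ and $\operatorname{suc}(v)$ are the left and right operands of its final merge. In a *normalized* dictionary, as assumed in [13, 17], the rules are exactly these final merges, ranks are distinct, and each rule comes after the rules for its operands.

There are $m$ tokens, letters included, each of length at most $t$, where $t\ge2$. Update $n$ appends the $n$th letter of the text $s$ and must return $\operatorname{last}(s)$, the final token of its tokenization. These answers determine the tokenization of every prefix [4]. We write $s[a..b)$ for positions $a,\dots,b-1$. We use a word RAM whose words have $\Omega(\log(mt))$ bits and can hold a text position.

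**Candidates.** A *candidate* is a token that is a suffix of the text, and $\tau$ is the longest one. Give each letter the empty string $\varepsilon$ as its $\operatorname{suc}$. The links $v\to\operatorname{suc}(v)$ then form the *successor tree*, with root $\varepsilon$. Every node counts as its own ancestor, and a node is *valid* if it is an ancestor of $\operatorname{last}(s)$. Valid tokens are candidates.

Tokens have numbers $\operatorname{dfs}(v)$ and nonempty intervals $I(v)$, fixed at compile time. For a candidate $u$, let $x(u)$ be the number of the last token of the text before $u$, or $-1$ if that text is empty. Let $x(\varepsilon)$ be the number of the last letter, and let $I(c)=\{\operatorname{dfs}(c)\}$ for a letter $c$. Each $x(u)$ can be read in constant time from the last letter and the last $t$ answers. We use two facts.

- **F1 (Interval test).** A candidate $v$ is valid if and only if $x(\operatorname{suc}(v))\in I(v)$.
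- **F2 (Disjoint siblings).** Distinct children of a node have disjoint intervals.

Jiang and Gong establish these for normalized dictionaries [13, Sec. 4]. Appendix A proves them for all dictionaries.

## 3 A shared search structure

In this section $\tau$ is given. The *link tree* $L$ joins each token to its longest proper suffix that is a token, or to $\varepsilon$. The candidates are the tokens on the path from $\tau$ to the root of $L$, which has at most $t+1$ nodes. With preorder intervals for $L$ we can test in constant time whether any token is a candidate. By F1 we can then test whether it is valid.

**Gates.** We first make the successor tree binary. Let $u$ have children $v_1,\dots,v_d$, in increasing order of their intervals. Replace its child edges by a downward path $u,g_1,\dots,g_d$ through new nodes called *gates*, and make $v_i$ a child of $g_i$. Call $g_i$ valid if $u$ is valid and $x(u)\ge\min I(v_i)$. The *owner* of $u$ and of its gates is $u$.

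The resulting tree $B$ has $O(m)$ nodes, each with a constant-time validity test. By F1 and the order of the intervals, the parent of a valid node is valid. By F1 and F2, $v_i$ and $g_{i+1}$ are never both valid. So the valid nodes of $B$ form a path from the root, and the nodes of this path from $\operatorname{last}(s)$ downward have owner $\operatorname{last}(s)$.

Call a set $S$ of nodes of $B$ *closed* if it contains the root and the lowest common ancestor of any two of its members. Adding these common ancestors to a set at most doubles its size. Let $\operatorname{low}(S)$ be the deepest valid node of $S$. Then

$$v\in S\text{ is valid}\iff v\text{ is an ancestor of }\operatorname{low}(S).\tag{1}$$

**Lemma 1 (Searching one set).** A closed set $S$ has a binary decision tree $D(S)$ whose nodes are subsets of $S$, called *pieces*, with root $S$ and singleton leaves. Each internal piece is partitioned into two children, each with at least a quarter of its elements. If the piece contains $\operatorname{low}(S)$, testing one fixed node tells which child does.

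*Proof.* Join each node of $S$ to its nearest proper ancestor in $S$. Since $S$ is closed, each node has at most two children. Pieces will be connected in this tree.

For a piece $C$ with $|C|\ge2$, let $C_v$ be its part at or below $v$. Walk down from the top of $C$, always to the child with the larger part, until $|C_v|\le3|C|/4$. Then

$$|C_v|\ge\max\{1,\ (3|C|/4-1)/2\}\ge|C|/4.$$

Split $C$ into $C_v$ and $C\setminus C_v$. Both are connected, and by (1) testing $v$ decides between them. ∎

Thus $D(S)$ takes $O(|S|)$ words. A search that starts at a piece $C$ containing $\operatorname{low}(S)$ ends after at most $\log_{4/3}|C|$ tests.

**Ladders.** Partition $L$ into paths by continuing each node into a child of greatest height. The *ladder* of a path $P$ with $h$ nodes consists of $P$ and the $h$ nodes above it, or all nodes above it if there are fewer [3].

If this ladder misses the root, let $P'$ be the path containing the parent of the ladder's top. A downward path of $2h+1$ nodes starts at that parent, so $|P'|>2h$. Start from the path $P_0$ containing $\tau$ and set $P_{i+1}=P_i'$. This gives paths $P_0,\dots,P_r$, with $r\le\log_2(t+1)$, whose ladders cover all candidates.

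**Samples.** Searching each of these ladders from scratch would cost $O(\log^2t)$. We therefore let each search answer the first tests of the next one.

We define a closed set $S_P$ for every path, longest paths first. Let $h=|P|$. If $P'$ exists, call a piece of $D(S_{P'})$ *large for $P$* if it has more than $|S_{P'}|/h$ elements. Such a piece is internal, because $|S_{P'}|\ge|P'|>h$. The nodes tested at the large pieces are the *samples* of $P$. Let $S_P$ be the smallest closed set containing the ladder and the samples of $P$.

The large pieces form a possibly empty top part of $D(S_{P'})$. Their children outside this part are disjoint, and each has more than $|S_{P'}|/(4h)$ elements. There are thus fewer than $4h$ such children, and fewer than $4h$ samples. Counting the ladder, the samples, the root and the closure gives

$$h\le|S_P|\le12h.\tag{2}$$

For each $y\in S_P$ we store an *entry pointer* into $D(S_{P'})$. To compute it, descend from the root, treating a sample as valid exactly when it is an ancestor of $y$ in $B$. Stop at the first piece that is not large for $P$.

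**Theorem 1 (Shared search).** With tables of $O(m)$ words, $\operatorname{last}(s)$ can be computed from $\tau$ and the last $t$ answers in $O(\log t)$ worst-case time.

*Proof.* The paths partition $L$, so (2) gives the space bound. Write $S_i=S_{P_i}$ and $h_i=|P_i|$.

Find $\operatorname{low}(S_0)$ from the root of $D(S_0)$. Given $\operatorname{low}(S_i)$, follow its entry pointer. All samples of $P_i$ lie in $S_i$, so by (1) the descent that defined this pointer used their true validity. The pointer therefore leads to a piece containing $\operatorname{low}(S_{i+1})$, and we resume the search there. That piece has at most $12h_{i+1}/h_i$ elements. The total number of tests is at most

$$\log_{4/3}(12h_0)+\sum_{i<r}\log_{4/3}\frac{12h_{i+1}}{h_i}=(r+1)\log_{4/3}12+\log_{4/3}h_r=O(\log t).$$

Return the longest owner of the nodes $\operatorname{low}(S_i)$. All these owners are valid, so none is longer than $\operatorname{last}(s)$. Some $S_i$ contains $\operatorname{last}(s)$, and then $\operatorname{low}(S_i)$ has owner $\operatorname{last}(s)$. ∎

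**What is new.** Ladders come from level-ancestor structures [3], and sampling one search into another is the idea of fractional cascading [6]. Verma and Ying make logarithms telescope inside the search tree of one token. Here they telescope across trees that many tokens share. The groups are paths of one tree, $L$, while the searches and samples follow another, $B$.

## 4 Matching without the automaton

It remains to find $\tau$. Call a substring of a token a *factor*. Every factor is a suffix of a token followed by a prefix of a token, where either may be empty. For a factor of length at least two, take a shortest token $v$ containing it: the occurrence must cross from $\operatorname{pre}(v)$ into $\operatorname{suc}(v)$.

**Fingerprints.** Call a string *tame* if it is a concatenation of at most eight factors. Substrings of tame strings are tame. Number the letters below $m$, and let $\varphi(y)=\sum_iy[i]\rho^i\bmod p$ be a Karp–Rabin fingerprint [14], for a prime $p$ between $(mt)^{21}$ and $2(mt)^{21}$.

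Call $\rho\ne0$ *good* if no tame string has the same fingerprint as a different factor of the same length. There are at most $mt^2$ factors, hence at most $(mt^2)^9$ such pairs, and each pair excludes fewer than $t$ values of $\rho$. So all but a $(mt)^{-2}$ fraction of the values are good. We fix a good one at compile time.

For each recent position $i$ we store its letter, $\varphi(s[0..i))$ and $\rho^{-i}$. This gives the fingerprint of any recent substring in constant time. The text need not be tame, so a search must know how far it can trust these fingerprints.

Let $q$ be a nonempty string, and let $\lambda$ be the length of its longest prefix that is a prefix of a token. A *guard* for $q$ is a function $R:\{1,\dots,t\}\to\{0,\dots,|q|\}$, computable in constant time, such that

$$\text{for all }\ell\le\lambda:\qquad q[0..R(\ell))\text{ is tame}\quad\text{and}\quad R(\ell)\ge\min(2\ell,\lambda).\tag{3}$$

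If $q$ is tame, the constant function $|q|$ is a guard.

**Lemma 2 (Guarded queries).** Suppose we have a guard for $q$ and constant-time access to its letters and substring fingerprints. With tables of $O(m)$ words, we can find $\lambda$ and a token beginning with $q[0..\lambda)$ in $O(\log t)$ time. The query accesses only the first $2t$ positions of $q$. The mirror statement holds for suffixes.

Appendix B gives the proof. We now build a guard for suffix queries on the whole text.

**Certificates.** Let $\operatorname{back}(k)$ be the length of the longest suffix of $s[0..k)$ that is a suffix of a token. Let $\operatorname{fac}(k)$ be the length of the longest one that is a factor. For each *level* $j$ with $0\le j\le\log_2t$ and each multiple $e$ of $2^j$, a *certificate* is a number $c_j(e)$ such that $s[e-c_j(e)..e)$ is a concatenation of two factors and

$$\min(\operatorname{fac}(e),2^{j+3})\le c_j(e)\le\min(e,2^{j+3}).\tag{4}$$

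We set $c_j(0)=0$. For $e>0$, the certificate $c_j(e)$ is *due* at the end of update $e+2^j-1$.

**Lemma 3 (Certificates give a guard).** The certificates due before update $n$ provide a guard for the suffix query on $s[0..n)$.

*Proof.* Set $R(1)=\min(2,n)$, and $R(\ell)=0$ for $\ell>n$. For the other values of $\ell$, choose $j$ with $2^{j+1}\le\ell<2^{j+2}$, which takes constant time [10]. Let $e$ be the largest multiple of $2^j$ that is at most $n-2^j$, and set

$$R(\ell)=n-e+c_j(e).$$

This certificate is due by update $n-1$, and $n-e<2^{j+1}\le\ell$.

Suppose $\ell\le\operatorname{back}(n)$. Then $s[e..n)$ is a factor, so the last $R(\ell)$ letters form three factors. Moreover $\operatorname{fac}(e)\ge\operatorname{back}(n)-(n-e)$ and $2^{j+3}>2\ell$. By (4), $R(\ell)\ge\min(2\ell,\operatorname{back}(n))$. ∎

**Computing a certificate.** For each recent position $i$ we reserve a field $\operatorname{fwd}(i)$, initially blank, for the length of the longest token prefix starting at $i$. Job $(j,e)$ computes $c_j(e)$ in three steps.

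1. *Choose a window $s[a..e)$.* If $j=0$, let $a=\max(0,e-8)$. Otherwise put $b=2^{j+2}$. If $c_{j-1}(e)<b$, let $a=e-c_{j-1}(e)$. If not, let $a=e-b-c_{j-1}(e-b)$.
2. *Find the least $i\ge a$ such that $s[i..e)$ is a prefix of a token.* Try $i=a,a+1,\dots$ in turn; $i=e-1$ always qualifies. If $\operatorname{fwd}(i)$ is recorded, test whether $i+\operatorname{fwd}(i)\ge e$. If it is blank, apply Lemma 2 to $s[i..e)$. The answer $\lambda=e-i$ ends the scan. A smaller answer cannot change as the text grows, so record it as $\operatorname{fwd}(i)$ and continue.
3. *Return $c_j(e)=e-a'$*, where $a'=\max\bigl(a,\ \min_{i\le k\le e}(k-\operatorname{back}(k))\bigr)$.

**Lemma 4 (Jobs are correct).** Given the certificates of level $j-1$ and the values $\operatorname{back}(k)$ up to position $e$, job $(j,e)$ returns a certificate.

*Proof.* The window consists of at most eight letters or of four factors. It is therefore tame, and the queries in step 2 have a guard.

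The window length $e-a$ satisfies both bounds in (4). This is immediate for $j=0$. If $c_{j-1}(e)<b$, it holds because $\operatorname{fac}(e)\le c_{j-1}(e)$. In the remaining case it follows from $\operatorname{fac}(e-b)\ge\operatorname{fac}(e)-b$. Since $a'\ge a$, the returned value satisfies the upper bound.

Let $k$ attain the minimum in step 3. Then $s[a'..k)$ is a suffix of a token, and $s[k..e)$ lies inside the token prefix $s[i..e)$. So $s[a'..e)$ consists of two factors.

For the lower bound, let $g=e-\min(\operatorname{fac}(e),2^{j+3})$, so $g\ge a$. The factor $s[g..e)$ splits at some position $k$ into a token suffix and a token prefix. The minimality of $i$ gives $k\ge i$, and $k-\operatorname{back}(k)\le g$. Hence $a'\le g$. ∎

**Scheduling.** Let $\Lambda=\lfloor\log_2t\rfloor+1$ be the number of levels. Charge one unit for a constant-time operation and $\Lambda$ units for a query. A query, together with the reading and writing of its $\operatorname{fwd}$ field, is never interrupted.

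Update $n$ first computes $\operatorname{back}(n)$ by Lemmas 2 and 3. It then releases the jobs $(j,n)$ for all levels with $2^j\mid n$. Finally it works on unfinished jobs, lowest level first, until none remains or it has spent at least $K\Lambda$ units. This order ensures that the inputs of a job are ready when it starts.

**Lemma 5 (Deadlines).** For a large enough absolute constant $K$, every certificate is finished when it is due.

*Proof.* Otherwise, let $(j,e)$ be a job with the earliest missed deadline. All values computed up to that deadline are correct, by Lemmas 2–4. Since $2^j\mid e$, every job of level at most $j$ released before update $e$ was also due before update $e$, and was finished. Hence the updates $e,\dots,e+2^j-1$ spend at least $K2^j\Lambda$ units, all on jobs of level at most $j$ released during these updates.

There are $2^{j-j'}$ such jobs at each level $j'\le j$. Their work is of three kinds.

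- Constant-time operations cost $O(2^{j'})$ per job, and so $O(2^j\Lambda)$ in total.
- Each job makes at most one query that records nothing. There are fewer than $2^{j+1}$ such queries.
- Every other query fills a different blank field $\operatorname{fwd}(i)$ with $e-2^{j+3}\le i<e+2^j$. There are at most $9\cdot2^j$ such queries.

The total is $O(2^j\Lambda)$ units, with a constant independent of $K$. For large $K$ this is a contradiction. ∎

**Theorem 2 (Linear-size tables).** Every dictionary with $m$ tokens of length at most $t$ has read-only tables of $O(m)$ words with which a deterministic algorithm returns $\operatorname{last}(s)$ after every appended letter in $O(\log t)$ worst-case time. The algorithm is correct on every text and uses $O(t)$ words of working memory. The constants do not depend on the alphabet.

*Proof.* By Lemmas 2–5, update $n$ obtains $\operatorname{back}(n)$ and a token $z$ whose last $\operatorname{back}(n)$ letters are those of the text. This takes $O(\log t)$ time, including the background work and one pass over the levels.

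The token $\tau$ is the deepest ancestor of $z$ in $L$ with length at most $\operatorname{back}(n)$. To find it, store the ladders as arrays and follow them from $z$ until the top of a ladder is short enough. Then binary search between the node where that ladder was entered and its top. This takes $O(\log t)$ time, and Theorem 1 now gives $\operatorname{last}(s)$.

Every stored value that an update reads belongs to one of the last $9t$ positions. These positions carry $O(t)$ words, certificates included, which we keep in circular buffers. ∎

For a normalized rule list, the tables can be built with high probability in $m\log^{O(1)}(mt)$ expected time, without expanding the tokens (Appendix C).

**What is new.** Fixing fingerprints that are collision-free on a known set of strings is standard [5], and so is serving the most frequent jobs first [15]. Here the text is not known in advance, and the certificates keep every comparison inside the known set. This section uses only the fact that each token is a letter or a concatenation of two tokens. It therefore gives the same bounds for online matching of any patterns described by a straight-line grammar.

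## 5 Lower bounds on table size

Both replacements are needed. On Verma and Ying's constructed family, each of the two earlier structures is a factor $\Theta(t)$ larger than our tables.

**Proposition 1.** For every $t=2^k\ge2$ there is a normalized dictionary with $m\le3t$ whose Aho–Corasick automaton has at least $t(t+1)/2$ states, and whose per-token search trees have at least $t(t+1)/2$ nodes in total.

*Proof.* Take the dictionary of [17, Sec. 4] with distinct letters. It has $t+1$ letters and $2t-k-1$ rules, and it contains as tokens all suffixes of a string of $t$ distinct letters [17, App. C]. Each nonempty substring of that string is a different token prefix, and hence a state. The suffix of length $i$ has $i$ candidates, each of which is a node of its search tree. ∎

Our tables have $O(m\log(mt))$ bits. For the class of dictionaries with $t\le m^{O(1)}$, this cannot be improved.

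**Proposition 2.** Every exact tokenizer needs tables of $\Omega(m\log m)$ bits on some normalized dictionaries over four letters with $t=O(\log m)$.

*Proof.* We use the bracketed codewords of [17, App. D]. For each bit string $y$ of length $k$, let $A_y=\texttt{[}\,y\,\texttt{]}$. The first rules build all suffixes of codewords by prepending one letter, shortest suffixes first. For a permutation $\pi$ of $\{0,1\}^k$, append the rules $(A_y,A_{\pi(y)})$.

The dictionary is normalized, with $m=4\cdot2^k+2$ and $t=2k+4$. The text $A_yA_{y'}$ becomes a single token exactly when $y'=\pi(y)$. So the $(2^k)!$ permutations need pairwise different tables. ∎

## 6 Conclusion

Exact incremental BPE needs neither a search tree per token nor an automaton state per token prefix. Deterministic $O(\log t)$ worst-case updates are possible with tables proportional to the merge list, for arbitrary merge priorities.

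The result is asymptotic, and we have not implemented it. Its constants are large, especially the fingerprint width, so it need not save memory when most tokens are short. We leave open whether the tables can be compiled deterministically in near-linear time, and whether the $O(t)$ working memory can be reduced when $t$ is much larger than $m$.

## A The interval test for arbitrary priorities

Let ranks be assigned arbitrarily to finitely many pairs of nonempty strings. Ties are allowed, and a rule may outrank the rules that build its operands. This includes merge lists under the SentencePiece semantics of [4], and tables that rank a pair by its concatenation. Jiang and Gong note that some deployed lists, such as Gemma-3's, cannot be converted to the form they need [13]. We prove F1 and F2 in this setting by changing the key that orders their traversal.

**Locality.** Call the sequence of merges that BPE performs on a string its *run*. While no merge has crossed either end of a substring, the merges inside it form an initial segment of its own run. Indeed, each of them is the leftmost pair of least rank within the substring.

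Hence every piece that appears in any run is a token $v$, formed from $\operatorname{pre}(v)$ and $\operatorname{suc}(v)$. Removing the final piece of a tokenization leaves the tokenization of the rest. A token is valid exactly when it is the last piece at some moment of the run.

**Intervals.** For a token $v$ that is not a letter, let $\kappa_{\rm pre}(v)$ be the largest rank used in its run after its left operand is complete. Define $\kappa_{\rm suc}(v)$ in the same way for the right operand. An operand that is a letter is complete from the start.

Number the successor tree in preorder, visiting the children of each token by decreasing $\kappa_{\rm suc}$. Let $I(v)$ consist of the number of $\operatorname{pre}(v)$ and all numbers in the subtrees of those children $w$ of $\operatorname{pre}(v)$ that satisfy

$$\kappa_{\rm suc}(w)>\kappa_{\rm pre}(v).$$

This set is an interval. In a normalized dictionary both keys equal the rank of the token's rule, and we recover Jiang and Gong's intervals.

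**Proof of F1.** The claim is immediate for letters. Let $s=s'yu$, where $y=\operatorname{pre}(v)$ and $u=\operatorname{suc}(v)$. Call the boundaries before and after this $y$ the *left cut* and the *right cut*.

Until the left cut is crossed, $yu$ follows the run of $v$, whose final merge is the one that crosses the right cut. So at least one cut is eventually crossed, and $v$ is valid exactly when the right cut is crossed first. Until the right cut is crossed, $s'y$ follows its own run. There are three cases.

1. *The token $y$ is not valid for $s'y$.* Then $y$ does not form before the right cut is crossed, so $v$ is invalid. Also $\operatorname{last}(s'y)$ lies outside the subtree of $y$, so its number is not in $I(v)$.
2. *We have $\operatorname{last}(s'y)=y$.* The run of $s'y$ never crosses the left cut, so $v$ is valid. Also $\operatorname{dfs}(y)\in I(v)$.
3. *The token $\operatorname{last}(s'y)$ lies in the subtree of a child $w$ of $y$.* The run of $s'y$ crosses the left cut by completing $w$. So $y$ is complete before either cut is crossed. Until that crossing, the overlapping occurrences of $w$ and $v$ both follow their own runs.

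In the third case, consider the moment when $y$ becomes complete. The remaining merges of $w$ and of $v$ form two sequences, with largest ranks $\kappa_{\rm suc}(w)$ and $\kappa_{\rm pre}(v)$. Until one sequence finishes, the next merge of each is available, and that of $w$ lies further left.

If $\kappa_{\rm suc}(w)\le\kappa_{\rm pre}(v)$, a merge of largest rank in the sequence of $v$ cannot be chosen while $w$ is unfinished. The left cut is then crossed first. Otherwise, a merge of largest rank in the sequence of $w$ cannot be chosen while $v$ is unfinished, and the right cut is crossed first. This agrees with the definition of $I(v)$. ∎

**Proof of F2.** Distinct letters have disjoint intervals. Suppose that $v$ and $v'$ are children of a token $u$ and that $\operatorname{dfs}(z)\in I(v)\cap I(v')$. Then $\operatorname{pre}(v)$ and $\operatorname{pre}(v')$ are suffixes of $z$, and $\operatorname{last}(z)=z$. By F1, both $v$ and $v'$ are valid for the text $zu$. Valid tokens lie on one path, so $v=v'$. ∎

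## B Guarded queries: details

We prove Lemma 2 in two phases. The first finds a token $z$ beginning with $q[0..\lambda)$, without learning $\lambda$. It is a doubling variant of the z-fast trie search [2]. The second compares $z$ with $q$. Every letter is a token, so $\lambda\ge1$.

**The trie.** Take the compacted trie of the tokens, with every token a node, and identify each node with its string. There are $O(m)$ nodes. Each stores its length, its preorder interval and one token in its subtree. Edge labels are not stored.

The edge from $u$ to $v$ covers the depths $|u|+1,\dots,|v|$. Its *handle* $f$ is the smallest power of two among these depths. If there is none, it is the unique depth divisible by the highest power of two. One perfect hash table maps $(f,\varphi(v[0..f)))$ to $v$; these keys are distinct because $\rho$ is good. Another maps a node and a letter to the corresponding child. Both tables take $O(m)$ words and answer lookups in constant worst-case time [9].

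A *probe* from a node $u$ at a depth $f>|u|$ succeeds if $f\le R(|u|)$ and the first table maps $(f,\varphi(q[0..f)))$ to a descendant of $u$. A successful probe moves $u$ to that descendant, which has length at least $f$.

**Finding a token.** Start at the node $u=q[0]$.

1. Probe at the least power of two $f>|u|$. Repeat until a probe fails.
2. Set $\alpha=f/2$ and $\beta=f$, for the last $f$ tried. While $\beta-\alpha\ge2$, let $\mu=(\alpha+\beta)/2$ and probe at $\mu$ if $|u|<\mu$. Then set $\alpha=\mu$ if now $|u|\ge\mu$, and $\beta=\mu$ otherwise.
3. If $|u|<|q|$ and $u$ has a child for the letter $q[|u|]$, move to it. Return the token stored at the current node.

Each success in step 1 at least doubles $f$, so the procedure takes $O(\log t)$ time.

For correctness, let $y$ be the highest node beginning with $q[0..\lambda)$, and let $d<\lambda$ be the length of its parent. While $u$ is a proper ancestor of $y$, we have $|u|\le d$, so (3) applies. This has two consequences.

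- A successful probe is a true match, so it moves to an ancestor of $y$.
- A probe at a depth $f\le\min(2|u|,d)$ succeeds if $f$ is the handle of an edge on the path to $y$.

Once $u$ is in the subtree of $y$, it stays there, even if later probes are false matches. Call $u$ *early* if $|u|<d$. It suffices to show that $u$ is not early after step 2, because step 3 then ends in the subtree of $y$.

Suppose $u$ is early after step 1. If $f\le d$, then $f$ is the smallest power of two on its edge of the path to $y$, and the last probe would have succeeded. So step 2 starts with the invariant

$$u\text{ is early}\implies\alpha\le|u|<d<\beta.$$

Setting $\alpha=\mu$ preserves it. We set $\beta=\mu$ only after a failed probe at $\mu$. Suppose that $u$ is then early and $\mu\le d$. The edge at depth $\mu$ on the path to $y$ covers only depths strictly between $\alpha$ and $\beta$. That range contains no power of two, and $\mu$ is its member divisible by the highest power of two. So $\mu$ is a handle. Since $\mu\le2|u|$, the probe would have succeeded, a contradiction. The invariant therefore holds throughout. At the end $\beta-\alpha=1$, so $u$ is not early.

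**Comparing with the token.** The merge rules form a straight-line grammar of size $O(m)$. Ganardi's theorem [11, Thm. 1] converts any such grammar, in linear time, into one of size $O(m)$ with three properties:

- it defines every string that the original grammar defines;
- its right-hand sides have bounded length;
- each variable on the right-hand side of $X$ derives a string of length at most $|X|/2$.

Replace variables of length one by letters, and delete variables not used in deriving a token. Every remaining variable derives a factor. We store its length and fingerprint.

Traverse the derivation tree of $z$ from left to right, keeping the number $\ell$ of letters matched so far. At a letter, advance if it equals $q[\ell]$, and stop if it differs or $q$ is exhausted. At a variable $X$, advance by $|X|$ if

$$\ell\ge1,\qquad\ell+|X|\le R(\ell),\qquad\varphi(X)=\varphi(q[\ell..\ell+|X|)).$$

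Otherwise *open* $X$ and visit its children. By induction and (3), we always have $\ell\le\lambda$ and every advance is a true match. The traversal therefore ends with $\ell=\lambda$.

By (3), a variable at offset $\ell$ is opened only if $\ell+|X|>\lambda$ or $|X|>\ell$. Variables of the first kind contain position $\lambda$ of $z$, so they lie on one path of length $O(\log t)$. Variables of the second kind with length in $(2^{j-1},2^j]$ cannot be nested and start before position $2^j$. There are thus at most two for each $j$. In all, $O(\log t)$ variables are opened, each with $O(1)$ children.

Neither phase looks beyond the first $2t$ positions of $q$. For suffix queries, use the trie of reversed tokens and traverse from right to left. We fingerprint the strings in their original direction, so the same $\rho$ serves. ∎

## C Compilation

Suppose a normalized dictionary is given as a list of pairs of token identifiers. Lengths, intervals and the tree $B$ take $O(m\log m)$ time. Choose $p$ by sampling and primality testing, and choose $\rho$ at random. With probability at least $1-(mt)^{-2}$ it is good, and the following construction is correct.

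Store $\rho^{|X|}$ with each variable of the grammar in Appendix B. One descent then gives any letter of a token, or the fingerprint of any prefix or suffix, in $O(\log t)$ time. Binary search gives the longest common prefix or suffix of two tokens in $O(\log^2t)$ time. We can therefore sort the tokens in both directions and build both tries, with their handles, in $O(m\log m\log^2t)$ time. The tree $L$ is read off the reversed trie, and the hash tables take expected linear time [9].

The sets $S_P$ have total size $O(m)$. Their closures, decision trees and entry pointers take $O(m\log m)$ time. The expected total is $m\log^{O(1)}(mt)$. The only possible error is a bad choice of $\rho$, which is made once and does not depend on any text.

Randomness can be avoided at a cost polynomial in $mt$. Search exhaustively for $p$ and the hash parameters, and check successive values of $\rho$ against all pairs of a tame string and a factor.

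For an arbitrary rank table, first run BPE on the concatenation of each ranked pair. This finds the tokens, their operands and the keys of Appendix A in time polynomial in the written-out table. The rest of the construction is unchanged.
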